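# Closed-Loop Dynamic SQP under Mesh Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-loop SQP rolls each search direction out under the sensitivity gains of its constrained quadratic sub-problem. We ask whether its iteration count, like that of open-loop SQP, stays bounded when the time grid is refined. In general it does not. Suppose the control lies $g\ge1$ integrations farther from an active terminal constraint than the nearest nonlinearity does. Then, from nondegenerate warm starts, the method needs $\Theta(N^{g-1/2})$ iterations on a grid of $N$ steps, while open-loop SQP needs $O(1)$. A kinematic car has $g=1$. We also find the sharp count for barrier-smoothed gains. The loss comes from the coordinates in which the tracking error is measured. Applying the same sensitivity gains to the error in the constrained output and its derivatives restores mesh independence, uniformly over all active sets of path constraints.

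## I. Introduction

Most trajectory optimization problems are discretizations. Fix a duration $T$ and an initial state $x_0$, put $h=T/N$, and consider

$$
\begin{aligned}
\min_{u}\quad &\mathcal J(u)=h\sum_{k=0}^{N-1}\Big(l(x_k)+\tfrac12|u_k|^2\Big)+l_N(x_N)\\
\text{s.t.}\quad &x_{k+1}=x_k+h\big(f(x_k)+Bu_k\big),\qquad c_k(p_k)\ge0,\qquad |u_k|_\infty\le\bar u .
\end{aligned}\tag{1}
$$

Here $p_k$ is a block of the state, typically a position, and $\bar u=\infty$ is allowed.

Shooting SQP obtains a direction $(\delta u^*,\delta x^*)$ from a quadratic program (QP). Its open-loop version, **OL**, tests the controls $u+\alpha\delta u^*$. Singh, Slotine and Sindhwani [1] instead use

$$
\delta u_k=\mathrm{clip}\big[\alpha\delta u_k^*+K_k(\Delta_k-\alpha\delta x_k^*)\big],\tag{2}
$$

where $\Delta_k$ is the deviation of the simulated state from $x_k$. Their method **CL** takes $K_k$ to be the Jacobian of the QP's optimal policy, and **CL**$_\gamma$ uses a barrier approximation with parameter $\gamma$. They hypothesize that this feedback steadies the line-search and accelerates convergence, and their experiments support this.

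Newton-type methods are expected to be *mesh independent*: a finer grid should not require more iterations. The gains in (2), however, become unbounded just before an active state constraint as $h\to0$. Does closing the loop preserve mesh independence?

**Contributions:** Let $r$ be the number of integrations from the control to $p$, and $q$ the number from the nearest nonlinearity to $p$. The answer is governed by the *gap* $g=r-q$. For an active terminal constraint and $g\ge1$, we prove an iteration lower bound of order

$$
\min\big\{N,\ \gamma^{-1/(2r-1)},\ \bar u^2\big\}^{\,g-1/2}.
$$

It applies to every system in our class, from every regular, nondegenerate warm start, under any step-size rule that keeps the control energy bounded (Theorem 1). For $\bar u=\infty$, backtracking attains this order (Theorem 2). We then replace $\Delta_k$ in (2) by a second-order correction of it. The resulting rollout is mesh independent for arbitrary path constraints on $p$, and it still holds the active linearized constraints up to an error that vanishes with $h$ (Theorem 3).

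**Related Work:** Mesh independence of Newton's method is classical [2], [3]. Convergence theories for feedback rollouts, from [4], [5] to the recent [6], work on a fixed grid, where the feedback is a second-order perturbation of the step. Numerical comparisons favor the nonlinear feedback pass [1], [7]. We determine how the constant in that second-order term depends on the grid, and show that it controls the iteration count. Mesh-dependent counts also occur for active-set methods [8], but in our lower bound the active set never changes.

Several ingredients are known. Singular terminal gains and their relation to proportional navigation appear in [9], and the fragility of unbounded time-varying gains is studied in [10]. Our coordinates are a discrete input–output normal form [11]. Measuring rollout errors in a chart is standard on Lie groups [12]. Lemma 3 is a discrete relative of Kalman's return-difference inequality [13].

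## II. Shooting SQP on a Mesh

Split the state into blocks $x=(x^1,\dots,x^r)$ of arbitrary sizes, with $p=x^1$ and $r\ge2$. We assume that $f^j$ depends only on $x^1,\dots,x^{j+1}$ for $j<r$, and that only the last block of $B$ is nonzero. Let $q$ be the least $j<r$ for which $f^j$ is not affine, with $q=r$ if there is none.

All functions are smooth, $f'$ and $f''$ are bounded, and $l,l_N\ge0$. The constraints and their first two derivatives are bounded on bounded sets, uniformly in $k$ and $N$.

Write $\|u\|^2=h\sum_k|u_k|^2$, and let $s_k=(N-k)h$ be the time-to-go. Constants in $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ never depend on $h$, $\gamma$ or $\bar u$. Throughout, $h$ and $\gamma$ are small. By Gronwall's inequality, a bound on $\|u\|$ gives

$$
\|x\|_\infty\le C,\qquad |x_k-x_l|\le C|s_k-s_l|^{1/2}.\tag{3}
$$

The QP linearizes the constraints and the dynamics, with $A_k=I+hf'(x_k)$. Its Hessian blocks are $h\,\mathrm{diag}(Q_k,I)$ and $Q_N$, with all $Q_k\succeq0$. Its multipliers are $\hat y$, and a step of length $\alpha$ moves the dual iterate $y$ to $y+\alpha(\hat y-y)$. For any rollout we call

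$$
v_k=\delta u_k-\alpha\delta u_k^*
$$

the *correction*.

### A. Line-Search

Our lower bound does not depend on a particular line-search. For upper bounds we take $\bar u=\infty$ and the merit function $\mathcal M=\mathcal J+\mu\,\mathrm{viol}$, where $\mathrm{viol}$ is the largest constraint violation. Starting from $\alpha=1$, we halve $\alpha$ until $\mathcal M$ decreases by at least $\frac\alpha4\|\delta u^*\|^2$.

Call a run *bounded* if its QPs are feasible, the multipliers of each sum to at most $\mu$, and $\mu$, the initial merit, $|Q_k|$ and $\|\delta u^*\|$ have mesh-independent bounds.

**Proposition 1.** *Let $G\ge1$. Suppose that at each iterate of a bounded run, $\|v\|\le G\alpha^2\|\delta u^*\|^2$ whenever $\alpha\le1/G$. Then $\|\delta u^*\|\le\mathrm{tol}$ is reached within $O(G/\mathrm{tol}^2)$ iterations.*

*Proof.* The QP optimality conditions give $\mathcal J'(u)\delta u^*\le-\|\delta u^*\|^2+\mu\,\mathrm{viol}$. The linearized violation at step $\alpha$ is at most $(1-\alpha)\mathrm{viol}$. Since $\mathcal M$ is uniformly Lipschitz on bounded sets,

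$$
\mathcal M(u+\alpha\delta u^*+v)\le\mathcal M(u)-\alpha(1-CG\alpha)\|\delta u^*\|^2 .
$$

Thus accepted steps satisfy $\alpha\gtrsim1/G$. Sum the decreases and use $\mathcal M\ge0$. ∎

For **OL** we have $v=0$, so its count is mesh independent.

## III. Dynamic SQP as the Mesh Is Refined

### A. Sensitivity Gains at a Terminal Constraint

In this subsection and the next, the only state constraint is a scalar inequality $c(p_N)\ge0$. Define, at $x_N$,

$$
\omega_j=c'\,\frac{\partial f^1}{\partial x^2}\cdots\frac{\partial f^{j-1}}{\partial x^j},\qquad
\beta=\omega_rB^r,\qquad
\mathcal K(\zeta)=\tfrac12\,\omega_q\,(f^q)''[\zeta,\zeta].
$$

The row vector $\beta$ measures the control's authority over the constraint. The form $\mathcal K$ is the curvature that the constraint sees first.

Call an iterate *$\kappa$-regular* if

$$
\|u\|\le1/\kappa,\qquad |Q_k|\le1/\kappa,\qquad |\beta|\ge\kappa,\qquad \hat y\ge\kappa .
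$$

When $\gamma>0$, we also require the reachability Gramian of the linearized dynamics on $[0,kh]$ to be at least $\kappa I$ for $kh\ge T/2$. At such an iterate, large control bounds are inactive in the QP (Lemma 1).

For $\gamma=0$, $K_k$ is the Jacobian at $\delta x_k^*$ of the first optimal control of the tail QP starting at step $k$. For $k>N-r$ the controls cannot affect the constraint, and we omit it.

For $\gamma>0$ we use the construction of [1]. Replace the terminal inequality by $-\gamma\log$ of its slack, add $|\delta x_k-\xi|^2/(2\gamma)$ to the full QP, and differentiate the $k$-th optimal control in $\xi$ at $\xi=\delta x_k^*$. We leave the inactive control bounds out of the barrier. If $\gamma=0$ or $\bar u=\infty$, these are the sensitivities defined in [1]. We do not use the fallback to unconstrained LQR gains mentioned there.

### B. The Iteration Count

Put

$$
\varepsilon=\max\{h,\ \gamma^{1/(2r-1)},\ \bar u^{-2}\}.
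$$

Assume that the $Q_k$ are Lipschitz functions of the state trajectory (in the maximum norm) and of $y$, uniformly in the mesh on bounded sets. This holds for the Gauss–Newton Hessian and for the stagewise positive semidefinite projection of the Lagrangian Hessian. The next two theorems are proved in Appendix C.

**Theorem 1.** *Let $g\ge1$, and fix $\kappa>0$ and $R<\infty$. There are $a,\rho_0>0$ such that the following holds for each $\rho\in(0,\rho_0]$ and all sufficiently small $\varepsilon$. Suppose that the initial iterate is $\kappa$-regular, that $\|u^{(0)}\|_\infty\le1/\kappa$, and that the first QP step satisfies*

$$
\|\delta u^*\|+|\hat y-y|\le\rho,\qquad|\mathcal K(\delta x_N^*)|\ge\kappa\rho^2.\tag{4}
$$

*Run (2) with any step lengths in $(0,1]$ that keep $\|u^{(i)}\|\le R$. Then*

$$
\|\delta u^{*(i)}\|\ge a\rho\qquad\text{for all }\ i\le a\rho^2\,\varepsilon^{1/2-g}.
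$$

Any line-search that decreases $\mathcal J$ plus a fixed nonnegative penalty keeps $\|u^{(i)}\|$ bounded. If $\mathcal K\not\equiv0$, the second condition in (4) excludes only directions near a quadric cone.

**Theorem 2.** *Let $g\ge1$ and $\bar u=\infty$. A bounded run of (2) with $\kappa$-regular iterates reaches $\|\delta u^*\|\le\mathrm{tol}$ within $O(\varepsilon^{1/2-g}/\mathrm{tol}^2)$ iterations.*

Under both sets of hypotheses, at any fixed tolerance below $a\rho$, the count is therefore $\Theta(\varepsilon^{1/2-g})$.

**Remark 1.** The gain is the optimal response to a state error that will not recur, but the linearization error recurs at every step. The feedback falls behind, and for $\varepsilon\ll s_k\ll1$ a short step produces the spike

$$
\beta v_k\approx-\chi\,\frac{\alpha^2\mathcal K(\delta x_N^*)}{s_k^{\,g}},\qquad
\chi=\frac{(2r-1)\,(r-1)!}{(2r-1-q)\,(q-1)!}.\tag{5}
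$$

Lemma 2 makes this precise. The norm of the spike has order $\alpha^2\rho^2\varepsilon^{1/2-g}$. Successive spikes have the same sign and location, so bounded energy limits the *sum* of the squared step lengths.

### C. Closing the Loop in Output Coordinates

Now allow arbitrary constraints $c_k(p_k)\ge0$, and take $\bar u=\infty$. Define

$$
\varphi^1(x)=x^1,\qquad
\varphi^{j+1}(x)=\frac{\varphi^j(x+hf(x))-\varphi^j(x)}h\quad(j<r).
$$

Thus $\varphi=(\varphi^1,\dots,\varphi^r)$ lists the output and its first $r-1$ difference quotients. Let $\Phi_k=\varphi'(x_k)$, with pseudoinverse $\Phi_k^+$. The modified iteration is as follows.

*Step 1:* Solve the QP for $(\delta u^*,\delta x^*)$.

*Step 2:* Compute the gains $K_k$.

*Step 3:* Perform the line-search with the rollout

$$
\begin{aligned}
\xi_k&=\Delta_k+\Phi_k^+\big[\varphi(x_k+\Delta_k)-\varphi(x_k)-\Phi_k\Delta_k\big],\\
\delta u_k&=\alpha\delta u_k^*+K_k(\xi_k-\alpha\delta x_k^*).
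\end{aligned}\tag{6}
$$

We analyze (6) for a whole family of gains. Choose any matrices $J_l$ and $\Omega_l\succeq0$. Let $K_ke_k$ be the first optimal control in

$$
\begin{aligned}
\min\quad&h\sum_{l=k}^{N-1}\big(|v_l|^2+e_l^TQ_le_l\big)+e_N^TQ_Ne_N+\sum_{l\ge k+r}(e_l^1)^T\Omega_le_l^1\\
\text{s.t.}\quad&e_{l+1}=A_le_l+hBv_l,\qquad J_le_l^1=0\quad(l\ge k+r).
\end{aligned}\tag{7}
$$

Outputs before node $k+r$ are omitted because the controls cannot affect them. Taking the active constraint rows as $J_l$ and $\Omega_l=0$ gives the exact sensitivity gains wherever the active set is locally constant. Taking $J_l=0$ and barrier Hessians as $\Omega_l$ gives the Riccati gains of an interior-point solver.

**Theorem 3.** *Suppose $\|u\|,|Q_k|\le1/\kappa$, and that*

$$
\mathcal B=\frac{\partial f^1}{\partial x^2}\cdots\frac{\partial f^{r-1}}{\partial x^r}B^r
$$

*satisfies $\mathcal B\mathcal B^T\succeq\kappa I$ along the iterate. There is a constant $C$, independent of $h$, $J_l$ and $\Omega_l$, such that whenever $\alpha\|\delta u^*\|\le1/C$, rollout (6) with the gains (7) satisfies*

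$$
\|v\|\le C\alpha^2\|\delta u^*\|^2,\qquad
\big|J_l(\Delta_l-\alpha\delta x_l^*)^1\big|\le C|J_l|\,h^{r-1/2}\alpha^2\|\delta u^*\|^2 .
$$

*A bounded run whose iterates satisfy these hypotheses reaches $\|\delta u^*\|\le\mathrm{tol}$ in $O(1/\mathrm{tol}^2)$ iterations.*

The proof is in Appendix D.

**Remark 2.** Nothing is assumed about the number, spacing or linear independence of the active constraints. Isolated contacts, boundary arcs and chattering are all covered. If $g=0$, then $\varphi$ is affine and (6) coincides with (2). This covers fully actuated mechanical systems written as $\ddot p=F(p,\dot p)+u$.

## IV. Examples

### A. A Family with Every Gap

Let $T=1$, $x_0=0$ and $\bar u=\infty$, and consider

$$
\dot p=\phi(\theta):=2\theta+\log\cosh\theta,\qquad\frac{d^g\theta}{dt^g}=u .
$$

Minimize $\frac12\|u\|^2+\frac12(p_N+1)^2$ subject to $p_N\ge0$, using the Gauss–Newton Hessian. Here $q=1$ and $r=g+1$. The unique global solution is $u=0$, with multiplier $1$.

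In terms of $\hat u=u+\delta u$, the linearized terminal output is $m+\langle\mathbf a,\hat u\rangle$. Since $1\le\phi'\le3$, we have $\|\mathbf a\|\asymp1$. Also

$$
0\le-m=h\sum_k\big(\theta_k\tanh\theta_k-\log\cosh\theta_k\big)\le\min\{\log2,\ C\|u\|^2\}.
$$

The QP solution is $\hat u=-m\mathbf a/\|\mathbf a\|^2$, with $\hat y=1-m/\|\mathbf a\|^2\in[1,C]$. Full open-loop steps thus converge quadratically near the solution, uniformly in $N$.

The Gramian condition holds because the $\theta$-chain is controllable, and a positive bump in $\delta\theta$ moves $p$ while returning the chain to rest. Hence, for a large fixed $\mu$, every backtracking run from a bounded start is bounded and regular.

Start from $y=1$ and $u_k\equiv\rho/2$, with $\rho$ small. Then $\delta\theta_N^*=-\rho/(2\,g!)+O(\rho^2+\rho h)$ and $\mathcal K(\delta x_N^*)=\frac12\phi''(\theta_N)(\delta\theta_N^*)^2$, so (4) holds. At a small fixed tolerance we obtain:

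| Method | Iterations |
|---|---|
| **OL** | $O(1)$ |
| **CL** | $\Theta(N^{g-1/2})$ |
| **CL**$_\gamma$ | $\Theta\big(\min\{N,\gamma^{-1/(2g+1)}\}^{g-1/2}\big)$ |
| Gains of **CL**, rollout (6) | $O(1)$ |

### B. A Car

Take $\dot p=V(\sin\theta,\cos\theta)$, with turn rate and acceleration as inputs, and cut off the vector field at large speeds. Then $r=2$ and $g=1$. With an active goal constraint, the lower bound of Theorem 1 has order

$$
\min\{\sqrt N,\ \gamma^{-1/6},\ \bar u\}.
$$

This is small at the values $N=40$ and $\gamma=10^{-4}$ used in [1], so it does not conflict with the experiments there.

When the speed is bounded away from zero, Theorem 3 applies with any collection of obstacles. Rollout (6) just replaces the heading and speed errors by

$$
\frac{V+\Delta V}{V}\sin\Delta\theta\qquad\text{and}\qquad(V+\Delta V)\cos\Delta\theta-V .
$$

## V. Conclusions

Sensitivity-based rollouts can turn a mesh-independent method into one that needs $\Theta(N^{g-1/2})$ iterations, even from a warm start. Barrier smoothing replaces the mesh width by the time scale $\gamma^{1/(2r-1)}$. Measuring the error in output coordinates removes the loss without changing the exact gains.

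Three questions remain. The sharp count is proved for a terminal constraint, and the exponent may differ at an obstacle contact whose time moves between iterations. For finite control bounds we have only the lower bound. Finally, we have assumed a constant input matrix and a quadratic control cost.

## References

[1] S. Singh, J.-J. Slotine, and V. Sindhwani, "Optimizing trajectories with closed-loop dynamic SQP," arXiv:2109.07081, 2021.

[2] E. L. Allgower, K. Böhmer, F. A. Potra, and W. C. Rheinboldt, "A mesh-independence principle for operator equations and their discretizations," *SIAM J. Numer. Anal.*, 1986.

[3] A. L. Dontchev, W. W. Hager, and V. M. Veliov, "Uniform convergence and mesh independence of Newton's method for discretized variational problems," *SIAM J. Control Optim.*, 2000.

[4] D. M. Murray and S. J. Yakowitz, "Differential dynamic programming and Newton's method for discrete optimal control problems," *J. Optim. Theory Appl.*, 1984.

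[5] M. J. Tenny, S. J. Wright, and J. B. Rawlings, "Nonlinear model predictive control via feasibility-perturbed sequential quadratic programming," *Comput. Optim. Appl.*, 2004.

[6] M. Xu and I. Shames, "Global convergence of a line-search filter differential dynamic programming method," arXiv:2606.01487, 2026.

[7] Abhijeet and S. Chakravorty, "A sequential quadratic programming perspective on optimal control," arXiv:2605.25318, 2026.

[8] I. P. A. Papadopoulos and M. Hintermüller, "Mesh-dependent iteration count growth in primal-dual active set strategies," arXiv:2607.26622, 2026.

[9] A. E. Bryson and Y.-C. Ho, *Applied Optimal Control*. Hemisphere, 1975.

[10] R. Aldana-López, R. Seeber, H. Haimovich, and D. Gómez-Gutiérrez, "On inherent limitations in robustness and performance for a class of prescribed-time algorithms," *Automatica*, 2023.

[11] A. Isidori, *Nonlinear Control Systems*, 3rd ed. Springer, 1995.

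[12] A. Saccon, J. Hauser, and A. P. Aguiar, "Optimal control on Lie groups: The projection operator approach," *IEEE Trans. Autom. Control*, 2013.

[13] R. E. Kalman, "When is a linear control system optimal?" *J. Basic Eng.*, 1964.

## Appendix A: Structure of the Gains

Let $F_k$ and $P_k$ be the gains and Riccati matrices of the QP without inequalities. Comparison with zero control bounds $P_k$, and hence $F_k$. Set $H_k=I+hB^TP_{k+1}B$ and

$$
\psi_N=(c'(p_N),0,\dots,0),\qquad\psi_k=\psi_{k+1}(A_k+hBF_k),
$$

$$
b_k=\psi_{k+1}B,\qquad W_k=h\sum_{l\ge k}b_lH_l^{-1}b_l^T,\qquad\bar s_k=s_k+\gamma^{1/(2r-1)} .
$$

**Lemma 1.** *At a $\kappa$-regular iterate:*

*(i) $\psi_k^j=\binom{N-k}{j-1}h^{j-1}\big(\omega_j+O(\sqrt{s_k})\big)$. In particular, $b_k=0$ for $k>N-r$, and $W_k\asymp s_k^{2r-1}$ for $k\le N-r$.*

*(ii) $\hat y$ and $\|u+\delta u^*\|_\infty$ are bounded. The pair $(\delta x^*,\hat y)$ is locally Lipschitz in $(x,Q)$ in maximum norms, uniformly in $h$.*

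*(iii) For some bounded $E_k$ and some $0\le\nu_k\le C\gamma$,*

$$
K_k=F_k+E_k-\frac{H_k^{-1}b_k^T\psi_k}{W_k+\nu_k}.\tag{8}
$$

*For $k\le N-r$ we have $W_k+\nu_k\asymp\bar s_k^{2r-1}$. For $k>N-r$ the last term is absent.*

*Proof.* (i) Write $A_l+hBF_l=I+hM_l$. The matrices $M_l$ are bounded and vanish above the first block superdiagonal, where they agree with $f'(x_l)$. Expand the product defining $\psi_k$. Reaching block $j$ takes at least $j-1$ factors $hM_l$. By (3), each term with exactly $j-1$ factors equals $h^{j-1}(\omega_j+O(\sqrt{s_k}))$. The longer terms total $\binom{N-k}{j-1}h^{j-1}O(s_k)$.

Since $|\beta|\ge\kappa$, summation gives the estimate of $W_k$ for small $s_k$. Monotonicity of $W_k$ extends it to the other nodes.

(ii) Ignore the control bounds for the moment. In the variable $\hat u=u+\delta u$, the QP reads

$$
\min\ \tfrac12\langle\hat u,\mathbf H\hat u\rangle+\langle\mathbf g,\hat u\rangle\quad\text{s.t.}\quad m+\langle\mathbf a,\hat u\rangle\ge0 .
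$$

Its data depend only on $(x,Q)$, and are bounded and Lipschitz. Moreover $I\preceq\mathbf H\preceq CI$ and $\langle\mathbf a,\mathbf H^{-1}\mathbf a\rangle=W_0\gtrsim1$. The formulas

$$
\hat y=\max\{0,\langle\mathbf a,\mathbf H^{-1}\mathbf g\rangle-m\}/W_0,\qquad\hat u=\mathbf H^{-1}(\hat y\mathbf a-\mathbf g)
$$

give boundedness and Lipschitz dependence of $\hat y$, of $\hat u$ in $\|\cdot\|$, and hence of $\delta x^*$. Stationarity expresses $\hat u_k$ as $B^T$ times a bounded adjoint. So $\|\hat u\|_\infty\le C$, and large control bounds are inactive.

(iii) Complete the square in the tail QP, and let $\lambda$ be its terminal multiplier. Its first control and terminal slack are

$$
\begin{aligned}
\delta u_k&=\delta u_k^*+F_k(\delta x_k-\delta x_k^*)+H_k^{-1}b_k^T(\lambda-\hat y),\\
\text{slack}&=\psi_k(\delta x_k-\delta x_k^*)+W_k(\lambda-\hat y).
\end{aligned}\tag{9}
$$

For $\gamma=0$, setting the slack to zero gives (8) with $E_k=0$ and $\nu_k=0$.

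For $\gamma>0$, the slack equals $\gamma/\lambda$. Let $L_k$ map $\delta u$ to $\delta x_k$, and put $\Sigma_k=L_k\mathbf H^{-1}L_k^*$ and $S=\Sigma_k(\Sigma_k+\gamma I)^{-1}$. Stationarity in the earlier controls gives

$$
\delta x_k-\delta x_k^*=\Sigma_k\Big(\psi_k^T(\lambda-\hat y)+\frac{\xi-\delta x_k}\gamma\Big)
=S\big(\xi-\delta x_k^*+\gamma\psi_k^T(\lambda-\hat y)\big).
$$

At $\xi=\delta x_k^*$, positivity of the slack forces $\lambda>\hat y\ge\kappa$. Differentiating this equation and (9) yields

$$
K_k=F_kS-\frac{(H_k^{-1}b_k^T+\gamma F_kS\psi_k^T)\,\psi_kS}{W_k+\nu_k},\qquad
\nu_k=\gamma\big(\psi_kS\psi_k^T+\lambda^{-2}\big)\le C\gamma .
$$

If $s_k\ge T/2$, then $W_k\gtrsim1$ and every term is bounded. Otherwise the Gramian condition gives $I-S=O(\gamma)$. Since $|\psi_k|\gtrsim1$, it also gives $\nu_k\asymp\gamma$. In both cases (8) holds with bounded $E_k$. ∎

## Appendix B: The Shape of the Correction

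Consider (2) without clipping. Put $e_k=\Delta_k-\alpha\delta x_k^*$, so that $v_k=K_ke_k$.

**Lemma 2.** *Let $g\ge1$. At a $\kappa$-regular iterate with $\|\delta x^*\|_\infty\le\rho/\kappa$, put $D=\alpha^2\rho^2$ and $\eta_k=D\bar s_k^{3/4-g}$ for $k<N$.*

*(a) If $\eta_k$ is below a small constant, then $|v_k|\lesssim D\bar s_k^{-g}$ and $|e_k|\lesssim D\bar s_k^{7/8-g}$.*

*(b) Suppose that $|\delta x_l^*-\delta x_N^*|\le\tau^{1/3}\rho$ whenever $s_l\le\tau$, and that*

$$
\eta_k\le\tau,\qquad(h+\gamma^{1/(2r-1)})/\tau\le s_k\le\tau^2 .
$$

*Then $\beta v_k=-\chi s_k^{-g}\big(\alpha^2\mathcal K(\delta x_N^*)+o(1)D\big)$, uniformly as $\tau\to0$, with $\chi$ as in (5).*

*Proof.* We have $e_{k+1}=A_ke_k+hBv_k+hd_k$, with defect

$$
d_k=f(x_k+\Delta_k)-f(x_k)-f'(x_k)\Delta_k .
$$

Its blocks vanish for $j<q$, and otherwise satisfy $|d_k^j|\lesssim D+\max_{i\le j+1}|e_k^i|^2$.

The open-loop rollout is within $O(D)$ of $x+\alpha\delta x^*$, by Gronwall's inequality. The difference between the two rollouts obeys a linear system with input $v$ and the block pattern of $f'$. The expansion used for Lemma 1(i) therefore gives

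$$
|e_k^j|\lesssim D+h\sum_{l<k}s_l^{r-j}|v_l|.\tag{10}
$$

Put $z_k=\psi_ke_k$ and $\sigma_k=\psi_{k+1}d_k+b_kE_ke_k$. By (8), for $k\le N-r$,

$$
v_k=(F_k+E_k)e_k-\frac{H_k^{-1}b_k^Tz_k}{W_k+\nu_k},\qquad
z_{k+1}=\frac{W_{k+1}+\nu_k}{W_k+\nu_k}z_k+h\sigma_k .\tag{11}
$$

The last ratio increases with $\nu_k$. Telescoping gives

$$
z_k=h\sum_{l<k}\pi_{kl}\sigma_l,\qquad
\frac{W_k}{W_{l+1}}\le\pi_{kl}\le\frac{W_k+C\gamma}{W_{l+1}+C\gamma}.\tag{12}
$$

Hence, for all $k<N$,

$$
|v_k|\lesssim|e_k|+\bar s_k^{r-1}\,h\sum_{l<k}\bar s_l^{1-2r}|\sigma_l| .\tag{13}
$$

(a) Let $\Gamma_k=\max_{l\le k}\bar s_l^g|v_l|/D$. For $l\le k$, estimate (10) gives

$$
|e_l^j|\lesssim(1+\Gamma_{k-1})D\,\bar s_l^{-(j-q-1)_+-1/8},\qquad
\bar s_l^g|e_l|\lesssim D\Big(1+h\sum_{i<k}\Gamma_i\Big).\tag{14}
$$

The exponent $1/8$ absorbs the logarithm at $j=q+1$.

For $q\le j<r$, the part of $|\psi_{l+1}^j||d_l^j|$ that is quadratic in $e$ is at most

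$$
C(1+\Gamma_{k-1})^2D^2\bar s_l^{\,j-1-2(j-q)-1/4}\lesssim(1+\Gamma_{k-1})^2\eta_k\,D\bar s_l^{q-1},\tag{15}
$$

because $j-q\le g-1$. The term $j=r$ obeys the same bound. For $\eta_k\le1$ we obtain

$$
|\sigma_l|\lesssim D\bar s_l^{q-1}\Big(1+\eta_k\Gamma_{k-1}^2+h\sum_{i<k}\Gamma_i\Big).
$$

Insert this in (13), and use $h\sum_{l<k}\bar s_l^{q-2r}\lesssim\bar s_k^{q-2r+1}$. This gives

$$
\Gamma_k\le C\Big(1+\eta_k\Gamma_{k-1}^2+h\sum_{i<k}\Gamma_i\Big).
$$

Since $\eta_k$ increases with $k$, induction and Gronwall's inequality give $\Gamma_k\le2Ce^{CT}$ as long as $\eta_k\le(2Ce^{CT})^{-2}$. With (14), this proves (a).

(b) Take $l<k$ with $s_l\le\tau$. By (14), the blocks $j\le q+1$ of $e_l$ are $O(\sqrt{D\eta_k})$. On those blocks, $\Delta_l=\alpha\delta x_N^*+o(1)\sqrt D$. Taylor's formula, (3) and Lemma 1(i) then give

$$
\psi_{l+1}^qd_l^q=\frac{s_l^{q-1}}{(q-1)!}\big(\alpha^2\mathcal K(\delta x_N^*)+o(1)D\big).
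$$

By (14) and (15), the rest of $\sigma_l$ is $O\big((s_l^{7/8}+\eta_k)Ds_l^{q-1}\big)$. In the same range,

$$
b_l=\frac{s_l^{r-1}}{(r-1)!}(\beta+o(1)),\qquad
W_l=\frac{|\beta|^2s_l^{2r-1}(1+o(1))}{(2r-1)\,(r-1)!^2},\qquad\gamma=o(W_l),
$$

and these also hold at $l=k$. Thus $\pi_{kl}=(s_k/s_l)^{2r-1}(1+o(1))$. The indices with $s_l>\tau$ contribute $O(Ds_k^{2r-1}\tau^{q+1-2r})=o(Ds_k^q)$ to (12). Summing,

$$
z_k=\frac{s_k^q}{(2r-1-q)(q-1)!}\big(\alpha^2\mathcal K(\delta x_N^*)+o(1)D\big).
$$

Substitute this in (11), where $|e_k|=o(Ds_k^{-g})$ by (a). ∎

## Appendix C: Iteration Bounds

*Proof of Theorem 1.* We choose a small $\tau$, then a large $M$, then a large $L\ge2/\tau$ and a small $\rho_0$. Finally $\varepsilon$ is taken small in terms of these and $\rho$. Constants $C$ do not depend on these choices. Put

$$
s_*=L\varepsilon,\qquad\Lambda_i=\sum_{j<i}\alpha_j,\qquad D_i=\alpha_i^2\rho^2,\qquad S_i=\sum_{j<i}D_j .
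$$

**Claim.** If $\Lambda_i\le\tau$, then $S_{i+1}\le Ms_*^{g-1/2}$, and step $i$ is not clipped at any node with $s_k\ge s_*$.

We use induction on $i$, carrying along (16) and (17) below.

*The iterate stays near the initial one.* Let

$$
\mathrm{dist}_i=\|x^{(i)}-x^{(0)}\|_\infty+|y^{(i)}-y^{(0)}| .
$$

At nodes with $s_k\ge s_*$, Lemma 2(a) bounds the sum of the earlier errors $e_k$ by $CS_is_*^{7/8-g}\le CMs_*^{3/8}$. At later nodes, (3) adds at most $C\sqrt{s_*}$ to the distance. Lemma 1(ii) therefore gives

$$
\mathrm{dist}_i\le C\tau\Big(\rho+\max_{j<i}\mathrm{dist}_j\Big)+CMs_*^{3/8}.
$$

For small $\tau$ and $\varepsilon$, it follows that

$$
\mathrm{dist}_i\lesssim\tau\rho,\qquad\|\delta x^{*(i)}-\delta x^{*(0)}\|_\infty\lesssim\tau\rho .\tag{16}
$$

So iterate $i$ is regular, with a constant depending only on $\kappa$ and $R$. Its $\beta$ is within $O(\tau\rho)$ of the initial value, and its $\mathcal K(\delta x_N^*)$ is within $O(\tau\rho^2)$.

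By (4), $|\delta x_l^{*(0)}-\delta x_N^{*(0)}|\lesssim\rho\sqrt{s_l}$. With (16), this verifies the first hypothesis of Lemma 2(b). Let $n$ be the unit vector along $-\mathcal K(\delta x_N^*)\beta^T$ at the initial iterate. For small $\tau$, the unclipped correction satisfies

$$
n^Tv_k^{(i)}\gtrsim D_is_k^{-g}\qquad\text{if }\ s_*\le s_k\le\tau^2\ \text{ and }\ D_is_k^{3/4-g}\le\tau .\tag{17}
$$

*The corrections accumulate.* Define $s\ge s_*$ by

$$
Ms^{g-1/2}=\max\{S_{i+1},\ Ms_*^{g-1/2}\}.
$$

Since $S_{i+1}\le2\rho^2$, small $\rho_0$ and $\varepsilon$ ensure $2s\le\tau^2$ and $Ms^{1/4}\le\tau$. Thus $D_js^{3/4-g}\le\tau$ for every $j\le i$. At nodes with $s_k\ge s$, the unclipped rollout produces

$$
u_k^{(i+1)}=\tilde u_k+\sum_{j\le i}\lambda_jv_k^{(j)},\qquad\lambda_j=\prod_{j<l\le i}(1-\alpha_l).\tag{18}
$$

Here $\tilde u_k$ is a convex combination of $u_k^{(0)}$ and the QP targets $u_k^{(j)}+\delta u_k^{*(j)}$. It is bounded by Lemma 1(ii).

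By Lemma 2(a), the size of (18) is at most $C+CMs_*^{-1/2}$. This is below $\bar u$ for large $L$ and small $\varepsilon$, because $s_*\ge L\bar u^{-2}$. These nodes form an initial segment of the grid, so the actual rollout is unclipped on them.

Next, $\sum_j\lambda_jD_j\ge S_{i+1}/4$. Indeed, if $\alpha_i\le1/2$, then every $\lambda_j\ge(1-\tau)/2\ge1/4$. If $\alpha_i>1/2$, then $D_i\ge\tau^2\rho^2\ge S_i$ and $\lambda_i=1$.

Apply (17) and (18) on the window $s\le s_k\le2s$. This gives

$$
R\ge\|u^{(i+1)}\|\ge C^{-1}S_{i+1}s^{1/2-g}-C .
$$

If $s>s_*$, the right side equals $M/C-C$, which exceeds $R$ for large $M$. Hence $s=s_*$, proving the claim.

*Counting.* Let $I$ be the first index with $\Lambda_I>\tau$, or $I=\infty$ if there is none. For finite $I$, the claim and the Cauchy–Schwarz inequality give

$$
\tau^2<\Lambda_I^2\le I\,S_I/\rho^2\le I\,M(L\varepsilon)^{g-1/2}/\rho^2 .
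$$

For $i<I$, conditions (4) and (16) give $\|\delta u^{*(i)}\|\gtrsim|\delta x_N^{*(i)}|\gtrsim\rho$. A sufficiently small $a$ completes the proof. ∎

*Proof of Theorem 2.* Apply Lemma 2(a) with $\rho=\|\delta u^*\|$, decreasing $\kappa$ if necessary. For $\alpha\le\varepsilon^{g-1/2}/C$, every $\eta_k$ is small. Hence

$$
\|v\|\lesssim D\Big(h\sum_{k<N}\bar s_k^{-2g}\Big)^{1/2}\lesssim\varepsilon^{1/2-g}\alpha^2\|\delta u^*\|^2 .
$$

Proposition 1 applies with $G=C\varepsilon^{1/2-g}$. ∎

## Appendix D: The Rollout in Output Coordinates

Each $\varphi^j$ depends only on $x^1,\dots,x^j$ and is smooth jointly in $(x,h)$. So $\Phi_k$ is block lower triangular, with diagonal blocks

$$
\frac{\partial f^1}{\partial x^2}\cdots\frac{\partial f^{j-1}}{\partial x^j}+O(h).
$$

The assumption on $\mathcal B$ gives uniformly bounded right inverses for these blocks, for $\Phi_k$, and for $\Phi_k^rB$. Here $\Phi_k^j$ denotes block row $j$. For $j<r$,

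$$
\varphi^j(x+hf(x)+hBu)=\varphi^j(x)+h\varphi^{j+1}(x).\tag{19}
$$

Differentiating gives

$$
\Phi_{k+1}^jA_k=\Phi_k^j+h\Phi_k^{j+1},\qquad\Phi_{k+1}^jB=0.\tag{20}
$$

**Lemma 3.** *Under the hypotheses of Theorem 3, let*

$$
e_0=0,\qquad e_{k+1}=A_ke_k+hBv_k+hd_k,\qquad v_k=K_ke_k .
$$

*Suppose $\Phi_{k+1}^jd_k=0$ for all $k$ and all $j<r$. Then $\|v\|\le C\|d\|$ and $|J_le_l^1|\le C|J_l|h^r|d_{l-r}|$, where $d_k=0$ for $k<0$. The constant is independent of $h$, $J_l$ and $\Omega_l$.*

*Proof.* We repair each defect explicitly, and then show that the optimal repairs are almost orthogonal.

*An explicit repair.* Put $G_l=(\Phi_{l+1}^rA_l-\Phi_l^r)/h$, so that $|G_l|\lesssim1+|u_l|$. In the absence of defects, apply the control

$$
(\Phi_{l+1}^rB)^+(w_l-G_le_l).\tag{21}
$$

By (20), $\Phi_le_l$ is then a chain of $r$ discrete integrators, and the $r$-th forward difference of $e_l^1$ equals $h^rw_l$. In particular, (7) is feasible from every initial state.

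Start at $e_{k+1}=hd_k$. By hypothesis, the chain is in the state that the input $w_k=\Phi_{k+1}^rd_k$ would produce from rest. Choose

$$
w_{k+i}=(-1)^i\binom ri w_k\quad(1\le i\le r),
$$

and zero afterwards, truncating at the horizon. The output equals $h^rw_k$ at node $k+r$ and vanishes at every other node. This variation is thus feasible for (7) at time $k+1$, and it incurs no $\Omega$-cost. By Gronwall's inequality, its states are $O(h|d_k|)$.

*Projection.* Represent a variation by the Euclidean vector

$$
\big(\sqrt h\,v_l,\ \sqrt h\,Q_l^{1/2}e_l,\ Q_N^{1/2}e_N,\ \Omega_l^{1/2}e_l^1\big)_l ,
$$

setting to zero the entries absent from its tail problem. The repair is then $X_k+Y_k$, where $X_k$ consists of the control terms in (21) containing $w_l$. These occupy only the nodes $k+1,\dots,k+r$, and

$$
|X_k|\lesssim\sqrt h\,|d_k|,\qquad|Y_k|\lesssim h|d_k| .
$$

Let $\mathcal S_k$ be the subspace representing feasible variations of (7) with $e_k=0$, and let $\Pi_k$ be its orthogonal projector. These subspaces decrease with $k$. By Bellman's principle, the closed-loop response to the single defect $d_k$ solves (7) at time $k+1$. It is therefore represented by $(I-\Pi_{k+1})(X_k+Y_k)$.

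Since $X_k\perp\mathcal S_{k+r+1}$, we have

$$
\Pi_{k+1}X_k\in\mathcal S_{k+1}\ominus\mathcal S_{k+r+1}.
$$

So the vectors $\Pi_{k+1}X_k$ are orthogonal when their indices differ by at least $r$. The same is true of the $X_k$. Superpose the responses and group the indices modulo $r$:

$$
\|v\|\le2\Big(r\sum_k|X_k|^2\Big)^{1/2}+\sum_k|Y_k|\lesssim\|d\| .
$$

Finally, the response to $d_k$ has zero output before node $k+r$, has output $h^rw_k$ there, and satisfies the equality constraints afterwards. Only $k=l-r$ contributes to $J_le_l^1$. ∎

*Proof of Theorem 3.* Define $d_k$ by $\xi_{k+1}=A_k\xi_k+hB\delta u_k+hd_k$. Then $e_k=\xi_k-\alpha\delta x_k^*$ obeys the recursion of Lemma 3. By construction,

$$
\Phi_k\xi_k=\varphi(x_k+\Delta_k)-\varphi(x_k).
$$

Apply (19) to both trajectories and compare with (20). This gives $\Phi_{k+1}^jd_k=0$ for $j<r$, as the lemma requires.

To bound $d$, let $\mathcal R(x,\Delta)=\varphi(x+\Delta)-\varphi(x)-\varphi'(x)\Delta$. On bounded sets,

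$$
|\mathcal R|+|\partial_x\mathcal R|\lesssim|\Delta|^2,\qquad|\partial_\Delta\mathcal R|\lesssim|\Delta| .
$$

Also $|\Phi_{k+1}^+-\Phi_k^+|\lesssim|x_{k+1}-x_k|\lesssim h(1+|u_k|)$. With $n_k=\Phi_k^+\mathcal R(x_k,\Delta_k)$,

$$
d_k=f(x_k+\Delta_k)-f(x_k)-f'(x_k)\Delta_k+\frac{n_{k+1}-A_kn_k}h .
$$

Writing $m_k=\max(|\Delta_k|,|\Delta_{k+1}|)$, we obtain

$$
|d_k|\lesssim m_k^2(1+|u_k|)+m_k|\delta u_k| .
$$

Let $\|\cdot\|_{<k}$ be the norm restricted to indices below $k$. Since $\max_{l\le k}|\Delta_l|\lesssim\|\delta u\|_{<k}$, it follows that $\|d\|_{<k}\lesssim\|\delta u\|_{<k}^2$ whenever $\|\delta u\|_{<k}\le1$.

The correction $v_k$ depends only on earlier defects. Lemma 3, applied to the truncated defect sequence, therefore gives

$$
\|v\|_{<k+1}\le C\big(\alpha\|\delta u^*\|+\|v\|_{<k}\big)^2,
$$

where we may take $C\ge1$. If $\alpha\|\delta u^*\|\le1/(4C)$, induction on $k$ yields $\|v\|\le4C\alpha^2\|\delta u^*\|^2$. Hence also $\|d\|\lesssim\alpha^2\|\delta u^*\|^2$.

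The constraint estimate follows from Lemma 3, since $\xi_l^1=\Delta_l^1$ and $|d_k|\le h^{-1/2}\|d\|$. The iteration bound is Proposition 1 with $G=O(1)$. ∎
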